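\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\D}{\mathfrak D}
\newcommand{\eps}{\epsilon}

\begin{document}
\begin{frontmatter}
\title{Exactly Divergence-Free Deep Networks for the General Stokes Equations: Shear Flows, the Smallest Eddy and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Deep Galerkin Method represents a velocity field by the output of a feedforward network. Its convergence analysis for the general Stokes equations uses networks whose divergence is exactly zero, while its computations fix the width and increase the depth. We ask which deep networks are exactly divergence-free, and how far depth can take them. For the tanh, logistic and sine activations, such a network with $n$ units in its last hidden layer is a constant plus at most $n$ shear flows, whatever its depth and weights. Next, we prove that a solution of any constant coefficient equation of order $n$ in a $d$-dimensional cube has at most the fraction $50d^2n\eps$ of its squared $L^2$ norm in the concentric cube of relative size $\eps$. Hence these networks contain no isolated eddy much smaller than $1/n$. At width $n$ and unlimited depth, the least value of the objective function has the exact worst-case order $n^{-2(s-2)}$ for $H^s$ flows, in every dimension. If the divergence is only penalized, the infimum is already zero at width $2d+1$. Finally, for smooth forcing on a polygon, the best $H^1$ error decays faster than every power of $n$ in the convex case. Otherwise it generically has the exact order $n^{-2\lambda}$, where $\lambda$ is the leading corner exponent.
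\end{abstract}

\begin{keyword}
general Stokes equations; Deep Galerkin Method; divergence-free neural network; shear flow; convergence rate.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Every numerical method for incompressible flow has to decide how to treat the condition $\nabla\cdot u=0$. For finite elements the decision is well understood. Exactly divergence-free velocities conserve mass and give errors that do not depend on the pressure. However, a space with good approximation properties may contain very few of them, and then the method locks \cite{John}.

Deep learning methods, such as the Deep Galerkin Method (DGM) \cite{SS} and physics-informed neural networks \cite{Raissi}, replace the finite element space by a set of networks. Li, Yue, Zhang and Duan \cite{Li} applied the DGM to the general Stokes equations. Their objective function penalizes the divergence, but their convergence argument \cite[Section 3.2]{Li} is carried out for networks with $\nabla\cdot U^n=0$ exactly. Their experiments keep 16 units per layer and raise the number of hidden layers from one to six, and their conclusions ask whether deeper networks do better. Taken together, these features raise a question that we have not found in the literature. \emph{Which deep networks are exactly divergence-free, and what accuracy can they reach when the width is given and the depth is unlimited?}

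Existing work constructs divergence-free models and does not classify them. One approach differentiates a network that represents a potential \cite{Hendriks,RP}, which changes the architecture. Another uses one hidden layer. He, Liu and Tian \cite{He} take output weights orthogonal to the input weights and obtain the rate $n^{-(s-k)/d}$ in $H^k$ for $H^s$ fields, in a range of $s$ set by the activation; see also \cite{Hu}. The closest structural result is due to Saremi \cite{Saremi}, who argued that a deep network whose output is a gradient must have parallel first layer weights. That argument compares the paths of the chain rule one by one, discards exceptional parameters, and gives no approximation rates. Identities between deep tanh networks have been studied for the purpose of identifiability in \cite{Feff,VB,GT}.

We also build on the theory of ridge functions. Maiorov \cite{Maiorov}, and Geuchen, Salanevich, Schavemaker and Voigtlaender \cite{Geuchen} for ridge functions of several variables, determined the worst-case $L^p$ error on scalar Sobolev classes. The exponent of our $L^2$ rate agrees with the one in \cite{Geuchen} for ridge functions of $d-1$ variables. The hard functions there are sums of many bumps, with signs found by counting. Oskolkov \cite{Osk} discovered that, for harmonic functions on a disc, $n$ ridge functions should be compared with polynomials of degree $n^2$. In one variable, Borwein and Erd\'elyi \cite{BE1,BE2} used shift invariance to bound the concentration of exponential sums.

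In this paper we answer the question for a class of activations that contains tanh, the logistic function and sine. We show that every exactly divergence-free network is a constant plus a sum of shear flows, at most one for each unit of the last hidden layer (Theorem \ref{thm:shear}). No parameters are excluded. We then extend the Borwein--Erd\'elyi inequality, in integrated form, to all constant coefficient partial differential equations (Theorem \ref{thm:eddy}). It implies that \emph{every} flow supported in an interior region much smaller than $1/n$ is almost orthogonal to \emph{every} divergence-free network of width $n$. This leads to matching upper and lower bounds for the objective function and the Sobolev errors (Theorem \ref{thm:J}). We also find the rate for individual Stokes flows on polygons (Theorem \ref{thm:polygon}). The lower bounds need no restriction on the depth or on the size of the weights.

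Section 2 fixes the setting and constructs the networks used in the upper bounds. Section 3 states and proves the four theorems. Section 4 applies them to the test problems of \cite{Li} and shows that some condition on the activation is necessary. Section 5 concludes.

\section{Methodology}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $\alpha\ge0$, $\nu>0$. The general Stokes equations are
\begin{equation}\label{stokes}
\alpha u-\nu\Delta u+\nabla p=f,\quad \nabla\cdot u=0\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega .
\end{equation}
We write $\|\cdot\|_k$ for the norm of $H^k(\Omega)$ and $\|\cdot\|_{0,S}$ for the norm of $L^2(S)$. For $\overline U=(U,P)$ put $\mathcal G[\overline U]=\alpha U-\nu\Delta U+\nabla P-f$. The objective function of \cite{Li} is
\[
J(\overline U)=\|\mathcal G[\overline U]\|_0^2+\|\nabla\cdot U\|_0^2+\|U-g\|_{0,\partial\Omega}^2 .
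\]
Sampling densities that are bounded above and below would only change constants, so we omit them. If $(u,p)\in H^2\times H^1$ solves \eqref{stokes}, the trace theorem gives
\begin{equation}\label{Jupper}
J(\overline U)\le C\big(\|U-u\|_2^2+\|P-p\|_1^2\big).
\end{equation}

Throughout, the activation is a nonconstant real function of the form
\begin{equation}\label{act}
\varphi(s)=R(e^{\kappa s}),
\end{equation}
where $\kappa\in\C\setminus\{0\}$ and $R$ is a complex rational function without poles on $\{e^{\kappa s}:s\in\R\}$. This covers tanh, the logistic function and sine. Such a $\varphi$ is real analytic. It is not a polynomial, because its meromorphic continuation is periodic.

A network with $L\ge1$ hidden layers of sizes $n_1,\dots,n_L$ is given by
\begin{equation}\label{net}
w^1=A_1x+c_1,\qquad w^{l+1}=A_{l+1}\varphi(w^l)+c_{l+1},\qquad
U=\beta_0+\sum_{i=1}^{n_L}\beta_i\,\varphi(w^L_i),
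\end{equation}
with real parameters and $\varphi$ acting componentwise. Its width is $\max_l n_l$. Let $\mathfrak C^n$ be the set of scalar networks of width at most $n$ and arbitrary depth. Let $\D^n$ be the set of $\R^d$-valued networks of width at most $n$ and arbitrary depth with $\nabla\cdot U=0$ in $\Omega$. By analyticity, the divergence then vanishes on $\R^d$.

A \emph{shear flow} is a field $\beta h$, where $\beta\in\R^d\setminus\{0\}$, $h\in C^\infty(\R^d)$ and $\partial_\beta h:=\beta\cdot\nabla h=0$. It is divergence-free and its streamlines are parallel. In the plane, the shear flows are the fields $\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$ with $\psi$ a smooth \emph{ridge function}, that is, a function of one linear form.

Part (a) of the next lemma is the register construction of Kidger and Lyons \cite{KL}, with derivatives included.

\begin{lemma}\label{lem:build}
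Fix an integer $k\ge0$.
\begin{itemize}
\item[(a)] On any compact set, a smooth map $\R^m\to\R^{m'}$ is a $C^k$ limit of networks of width $m+m'+1$.
\item[(b)] A sum of $N$ shear flows is a $C^k(\overline\Omega)$ limit of elements of $\D^{(d+1)N}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \cite[Theorem 4.1]{Pinkus} it suffices to treat $\sum_{i=1}^Ma_i\varphi(\ell_i(y))$ with $\ell_i$ affine. This sum is computed by $M$ layers in which $m$ identity units carry $y$, one unit evaluates the next term, and $m'$ identity units carry the partial sum. Choose $s_0$ with $\varphi'(s_0)\ne0$ and replace each identity by
\[
s\mapsto\frac{\varphi(s_0+\eta s)-\varphi(s_0)}{\eta\,\varphi'(s_0)} .
\]
The result has the form \eqref{net}, and it converges locally with all derivatives as $\eta\to0$. Terms with $a_i=0$ raise the depth to any larger value.

(b) For a shear flow $\beta h$, the function $h$ depends only on the projection of $x$ to $\beta^\perp$. Apply (a) on $\beta^\perp$, with $m=d-1$ and $m'=1$. The approximants of $\beta h$ are again shear flows. Run the $N$ networks in parallel with a common depth.
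\end{proof}

By (a) and \eqref{Jupper}, whenever $(u,p)\in H^2\times H^1$,
\begin{equation}\label{free}
\inf\{J(U,P):\ U,P\text{ networks of width at most }2d+1\}=0 .
\end{equation}
This is the benchmark against which we measure the exact constraint.

We shall also use Jackson's inequality. On a bounded Lipschitz domain, for $0\le k\le t$ and $v\in H^t$, there is a polynomial $v_m$ of degree at most $m$ with
\begin{equation}\label{jackson}
\|v-v_m\|_k\le Cm^{k-t}\|v\|_t .
\end{equation}

\section{Convergence}

We first describe $\D^n$ and the scales that it can resolve. Then we treat the objective function and the approximation of the solution.

\subsection{Structure of the divergence-free networks}

Let $W_1$ be the space of real affine functions on $\R^d$, and let $W_{l+1}$ be the real span of $1$ and of all $\varphi(w)$ with $w\in W_l$. Thus $w_i^l\in W_l$. Inside the fraction field of the complex-valued real analytic functions on $\R^d$, define the fields
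\[
K_1=\C(x_1,\dots,x_d),\qquad K_{l+1}=K_l\big(e^{\kappa w}:w\in W_l\big).
\]
By induction, $W_l\subset K_l$ and $K_l$ is closed under $\partial_1,\dots,\partial_d$.

We call a finite set of functions \emph{independent} if it is linearly independent over $\Q$ modulo constants. Finitely many $w\in W_l$ generate a free abelian subgroup of $W_l/\R$. Representatives $y_1,\dots,y_r\in W_l$ of a basis of this subgroup are independent, and each $e^{\kappa w}$ is a constant times a Laurent monomial in the $e^{\kappa y_j}$. We call $y_1,\dots,y_r$ a \emph{basis} for the given functions.

Ax's theorem \cite[Theorem 3]{Ax} states, in this setting, that independent analytic functions $y_1,\dots,y_r$ satisfy
\begin{equation}\label{ax}
\operatorname{trdeg}_\C\C\big(y_1,\dots,y_r,e^{\kappa y_1},\dots,e^{\kappa y_r}\big)\ge r+\operatorname{rank}(\partial_jy_i).
\end{equation}

\begin{lemma}\label{lem:indep}
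If $Y_l\subset W_l$ is independent, the functions $e^{\kappa y}$, $y\in Y_l$, are algebraically independent over $K_l$.
\end{lemma}

\begin{proof}
We use induction on $l$. Let $2\le k\le l$. An element of $W_k$ is a rational function, with constant coefficients, of the exponentials of an independent subset of $W_{k-1}$. These are algebraically independent over $K_{k-1}$ by the induction hypothesis. Hence $W_k\cap K_{k-1}=\R$. Since $W_1+\dots+W_{k-1}\subset K_{k-1}$, the sum of the spaces $W_k/\R$, $k\le l$, is direct.

Suppose that there is a nontrivial polynomial relation over $K_l$. Its coefficients and the elements of $Y_l$ are rational in $x$ and in finitely many $e^{\kappa w}$ with $w\in W_1\cup\dots\cup W_{l-1}$. Let $Y_{l-1}$ be a basis for the $w$ of level $l-1$. Its elements involve finitely many further exponentials of lower levels. Let $Y_{l-2}$ be a basis for all $w$ of level $l-2$ met so far, and continue down to $Y_1$. Finally enlarge $Y_1$, keeping it independent, until its rational span contains $x_1,\dots,x_d$ modulo constants.

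The union $Y=Y_1\cup\dots\cup Y_l$ is independent by the first paragraph, and its Jacobian has rank $d$. It lies in the field $\C(x,e^{\kappa y}:y\in Y)$. This field has $d+|Y|$ generators, and by \eqref{ax} its transcendence degree is at least $d+|Y|$. So the generators are algebraically independent, which contradicts the relation.
\end{proof}

Call two nonconstant functions $v,w$ \emph{equivalent} if $v-rw$ is constant for some $r\in\Q$. The next lemma shows that the divergences of inequivalent units cannot cancel.

\begin{lemma}\label{lem:split}
Let $v_1,\dots,v_N\in W_l$ be nonconstant and pairwise inequivalent. Let $H_j:\R\to\R^d$ have the form $H_j(s)=R_j(e^{\kappa s})$ with $R_j$ rational. If $\nabla\cdot\sum_jH_j(v_j)=0$, then
\[
H_j'(s)\cdot\nabla v_j(x)=0\qquad\text{for all }j,\ s\in\R,\ x\in\R^d .
\]
\end{lemma}

\begin{proof}
Take a basis $y_1,\dots,y_r$ for the $v_j$ and put $t_i=e^{\kappa y_i}$. Then $e^{\kappa v_j}=a_jt^{m_j}$, where $a_j\neq0$ and the vectors $m_j\in\Z^r\setminus\{0\}$ are pairwise nonparallel. Put $\rho_j(z)=R_j(z)\cdot\nabla v_j\in K_l(z)$ and $\vartheta=z\,d/dz$. The hypothesis reads
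\[
\sum_{j=1}^N(\vartheta\rho_j)(a_jt^{m_j})=0 .
\]
By Lemma \ref{lem:indep}, this is an identity of rational functions over $K_l$ in the indeterminates $t_1,\dots,t_r$.

For $\eta\in\Z^r$, the $K_l$-linear derivation $\sum_i\eta_it_i\,\partial/\partial t_i$ maps $\rho(at^m)$ to $(\eta\cdot m)(\vartheta\rho)(at^m)$. Fix $j$. For each $j'\ne j$ choose $\eta$ with $\eta\cdot m_{j'}=0$ and $\eta\cdot m_j\ne0$. Applying these $N-1$ derivations removes all terms but one and gives $\vartheta^N\rho_j=0$.

Hence, for each fixed $x$, the function $s\mapsto H_j(s)\cdot\nabla v_j(x)$ has zero $N$-th derivative. It is a polynomial whose continuation has the period $2\pi i/\kappa$, so it is constant.
\end{proof}

\begin{thm}\label{thm:shear}
Let $U$ be a divergence-free network \eqref{net} with $n_L\le n$. Then $U$ is a constant plus a sum of at most $n$ shear flows. In particular, there are unit vectors $b_1,\dots,b_n$ with
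\begin{equation}\label{pde}
\partial_{b_1}\cdots\partial_{b_n}U=0\quad\text{in }\R^d .
\end{equation}
\end{thm}

\begin{proof}
Move the units with constant $w_i^L$ into $\beta_0$, and divide the others into equivalence classes $I_1,\dots,I_N$. For each class there is $v_j\in W_L$ such that $w_i^L=k_iv_j+\gamma_i$ for $i\in I_j$, with $k_i\in\Z\setminus\{0\}$ and $\gamma_i\in\R$. Then $U=\beta_0+\sum_jH_j(v_j)$, where
\[
H_j(s)=\sum_{i\in I_j}\beta_i\varphi(k_is+\gamma_i)
\]
is rational in $e^{\kappa s}$. The span $E_j$ of the vectors $H_j'(s)$, $s\in\R$, has dimension at most $|I_j|$. By Lemma \ref{lem:split}, $\partial_bv_j=0$ for every $b\in E_j$. The field $H_j(v_j)-H_j(0)$ takes values in $E_j$. Expanding it in a basis of $E_j$ writes it as a sum of $\dim E_j$ shear flows.

Each shear flow is annihilated by the derivative in its own direction. This gives \eqref{pde}, after adding arbitrary factors if there are fewer than $n$.
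\end{proof}

For nondegenerate hidden weights, incompressibility can be read directly from the parameters. Let $\sigma_j$ denote the $j$-th row of $A_1$.

\begin{cor}\label{cor:wiring}
Suppose that in each of $A_1,\dots,A_L$ no row is zero and no row is a rational multiple of another. Then $\nabla\cdot U=0$ if and only if $\beta_i\cdot\sigma_j=0$ whenever a path of nonzero weights joins unit $j$ of the first hidden layer to unit $i$ of the last. For $L=1$ this means $i=j$.
\end{cor}

\begin{proof}
We claim that the $w^l_i$ in each layer are nonconstant and pairwise inequivalent. This is clear for $l=1$. If it holds for $l$, then Lemma \ref{lem:split} with $H_k=a_k\beta\varphi$ gives
\begin{equation}\label{descend}
\partial_\beta\sum_ka_k\varphi(w_k^l)=0\quad\Longrightarrow\quad a_k\,\partial_\beta w_k^l=0\ \text{ for all }k .
\end{equation}
Thus $\sum_ka_k\varphi(w_k^l)$ is constant only for $a=0$, and the claim for $l+1$ follows from the hypothesis on $A_{l+1}$.

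If $\nabla\cdot U=0$, Lemma \ref{lem:split} gives $\partial_{\beta_i}w_i^L=0$. By \eqref{descend} this passes backwards along each path of nonzero weights, down to $\partial_{\beta_i}w^1_j=\beta_i\cdot\sigma_j=0$. The converse is the chain rule.
\end{proof}

If $L\ge2$ and $n_1\ge d$, it follows that for almost every choice of the hidden weights the only divergence-free outputs are constants. With one hidden layer, every unit has a $(d-1)$-dimensional space of admissible output weights.

\subsection{The smallest eddy}

The shear flows in Theorem \ref{thm:shear} can have nearly equal directions and huge amplitudes that almost cancel. So they cannot be estimated one at a time. We use only the order of equation \eqref{pde}. Write $Q_\rho=(-\rho,\rho)^d$.

\begin{thm}\label{thm:eddy}
Let $q\ne0$ be a complex polynomial in $d$ variables of degree at most $n$, where $n\ge1$. If $F\in L^2(Q_\rho)$ satisfies $q(\partial)F=0$ in the sense of distributions, then
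\begin{equation}\label{conc}
\int_{Q_\eps}|F|^2\,dx\le 50\,d^2\,n\,\frac{\eps}{\rho}\int_{Q_\rho}|F|^2\,dx,\qquad0<\eps\le\rho .
\end{equation}
In particular, \eqref{conc} holds for every $U\in\D^n$ and all its derivatives, on cubes with any centre.
\end{thm}

\begin{proof}
By scaling we take $\rho=1$. We may assume $\eps<1/(50d)$, since otherwise the claim is trivial. Let $T=Q_{1/2}$. Let $X$ be the closed space of solutions of $q(\partial)F=0$ in $L^2(T)$, and let $\Pi$ be the orthogonal projection onto $X$. Put $e_k=e^{2\pi ik\cdot x}$ for $k\in\Z^d$. As in \cite{BE2}, we shall average over translations. Here $X$ is in general infinite-dimensional, and a local count of frequencies takes the place of its dimension.

\emph{Step 1.} Every box $\Lambda=k^0+\{0,\dots,m-1\}^d\subset\Z^d$ satisfies
\begin{equation}\label{box}
\sum_{k\in\Lambda}\|\Pi e_k\|^2\le dn\,m^{d-1}.
\end{equation}
This is clear for $m\le n$. For $m>n$, let $\tau$ be a trigonometric polynomial with frequencies in $k^0+\{0,\dots,m-n-1\}^d$, and let $B=\prod_j(1+e^{2\pi ix_j})^n$. Then $B\tau\in H_0^n(T)$. So $q(\partial)^*(B\tau)$ is orthogonal to $X$, where the star denotes the formal adjoint. Its frequencies lie in $\Lambda$.

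The map $\tau\mapsto q(\partial)^*(B\tau)$ is injective. Indeed, the zero extension of $B\tau$ lies in $H^n(\R^d)$, where $q(\partial)^*$ is injective by the Fourier transform. Hence $\Pi$ vanishes on a subspace of dimension $(m-n)^d$ of $\operatorname{span}\{e_k:k\in\Lambda\}$. The sum in \eqref{box} is the same for every orthonormal basis of this span. It is therefore at most $m^d-(m-n)^d\le dnm^{d-1}$.

\emph{Step 2.} Let $\phi\in L^2(\R^d)$ vanish outside $Q_\eps$ and have norm one. Put $\hat\phi(\xi)=\int\phi\,e^{-2\pi i\xi\cdot x}dx$. We argue as in Gallagher's proof of the large sieve \cite{Gal}. On an interval $I$ of length $m$, for every smooth $h$ and every $\delta>0$,
\[
\sup_I|h|^2\le\frac1m\int_I|h|^2+2\int_I|hh'|\le\frac{1+\delta}m\int_I|h|^2+\frac m\delta\int_I|h'|^2 .
\]
Apply this to $\hat\phi$ in each variable on the cubes $mj+[0,m]^d$, and sum over $j\in\Z^d$. Plancherel's theorem and the choice $\delta=2\pi m\eps$ give
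\[
\sum_j\sup_{mj+[0,m]^d}|\hat\phi|^2\le\Big(\frac{1+\delta}m+\frac m\delta\,4\pi^2\eps^2\Big)^d=\frac{(1+4\pi m\eps)^d}{m^d}.
\]
Together with \eqref{box}, this yields
\begin{equation}\label{S}
S:=\sum_{k\in\Z^d}|\hat\phi(k)|^2\,\|\Pi e_k\|^2\le\frac{dn}m(1+4\pi m\eps)^d .
\end{equation}

\emph{Step 3.} Let $\phi_y=\sum_k\hat\phi(k)e^{-2\pi ik\cdot y}e_k$ be the periodized translate of $\phi$. Orthogonality in $y$ gives $\int_T\|\Pi\phi_y\|^2dy=S$. For $y\in Q_{1/2-\eps}$ we have $\phi_y=\phi(\cdot-y)$ on $T$, and $F(\cdot-y)|_T\in X$. Therefore
\[
|(F,\phi)|=|(F(\cdot-y),\Pi\phi_y)_{L^2(T)}|\le\|F\|_{0,Q_1}\|\Pi\phi_y\| .
\]
Squaring and integrating over these $y$ gives $|(F,\phi)|^2\le(1-2\eps)^{-d}S\,\|F\|_{0,Q_1}^2$.

Take $m=\lfloor1/(4\pi d\eps)\rfloor$. Since $1/(4\pi d\eps)>3$, we have $1/m\le16\pi d\eps/3$. Moreover $(1+4\pi m\eps)^d\le e$ and $(1-2\eps)^{-d}\le25/24$. By \eqref{S},
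\[
(1-2\eps)^{-d}S\le\frac{25}{24}\cdot\frac{16\pi e}{3}\,d^2n\eps<50\,d^2n\eps .
\]
The supremum over $\phi$ gives \eqref{conc}. The last assertion follows from \eqref{pde}, applied to each component.
\end{proof}

Let $F$ be as in the theorem, possibly vector-valued, and let $G\in L^2(Q_\rho)$ vanish outside $Q_\eps$. Then $|(F,G)|^2\le50d^2n(\eps/\rho)\|F\|^2_{0,Q_\rho}\|G\|^2_{0,Q_\rho}$. Expanding the square gives
\begin{equation}\label{miss}
\|G-F\|_{0,Q_\rho}^2\ge\big(1-50d^2n\eps/\rho\big)\|G\|_{0,Q_\rho}^2 .
\end{equation}
So for an interior eddy of any shape and of size $\eps\ll1/n$, no element of $\D^n$ does much better than the zero field.

\subsection{Convergence of the objective function $J(\overline U)$}

For an integer $s\ge1$, let $\mathcal K^s$ be the set of pairs $(u,p)$ with $\nabla\cdot u=0$ and $\|u\|_s+\|p\|_{s-1}\le1$. Each pair determines $f$ and $g$ through \eqref{stokes}. We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants independent of $n$.

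\begin{thm}\label{thm:J}
Assume that the de Rham cohomology of $\Omega$ vanishes in degree $d-1$, as it does when $\Omega$ is contractible. Then, for integers $s$ and $k$,
\begin{align}
\sup_{(u,p)\in\mathcal K^s}\ \inf_{U\in\D^n,\ P\in\mathfrak C^n}J(U,P)&\asymp n^{-2(s-2)},&&s\ge3,\label{rateJ}\\
\sup_{(u,p)\in\mathcal K^s}\ \inf_{U\in\D^n}\|u-U\|_k&\asymp n^{-(s-k)},&&0\le k<s.\label{rateH}
\end{align}
Moreover, let $(u,p)\in H^2\times H^1$ be any solution such that $u\ne0$ has compact support in $\Omega$. Then the infimum of $J$ over $\D^n\times\mathfrak C^n$ is positive for every $n$.

The lower bounds hold on every $\Omega$. They remain true if only the last hidden layer of $U$ is limited to $n$ units and $P$ ranges over $H^1(\Omega)$.
\end{thm}

\begin{proof}
\emph{Upper bounds.} By \cite[Theorem 4.9]{CM}, in the form given in \cite[Lemma 2.2]{He}, there are scalar potentials $\Theta_{ij}$ with $\|\Theta_{ij}\|_{s+1}\le C\|u\|_s$ and
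\[
u=\sum_{i<j}\big(\mathbf e_i\,\partial_j\Theta_{ij}-\mathbf e_j\,\partial_i\Theta_{ij}\big),
\]
where $\mathbf e_i$ are the coordinate vectors. Replace each $\Theta_{ij}$ by a polynomial of degree at most $m$. By \eqref{jackson}, this can be done so that $u$ changes by at most $Cm^{k-s}$ in $H^k$.

By the Vandermonde determinant, the powers $(x_i+lx_j)^r$ with $0\le l,r\le m$ span the polynomials in $x_i,x_j$ of degree at most $m$. So the new $\Theta_{ij}$ is a sum of $m+1$ terms, where the $l$-th depends only on $x_i+lx_j$ and the other $d-2$ coordinates. That term produces a shear flow in the direction $l\mathbf e_i-\mathbf e_j$. We obtain $\binom d2(m+1)$ shear flows in all.

Lemma \ref{lem:build}(b), with $m$ proportional to $n$, proves the upper bound in \eqref{rateH} for large $n$. For \eqref{rateJ}, take $k=2$, approximate $p$ by Lemma \ref{lem:build}(a), and use \eqref{Jupper}. For the remaining small $n$ take $U=0$ and $P=0$.

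\emph{Lower bounds.} After a translation, $Q_{2\rho}\subset\Omega$ with $\rho\le1$. Fix a nonzero divergence-free $v\in C_c^\infty(Q_1)^d$ and put
\[
\eps=\frac{\rho}{200d^2n},\qquad u=c_0\,\eps^{s-d/2}v(x/\eps),\qquad p=0 .
\]
This pair lies in $\mathcal K^s$ for a small $c_0>0$ independent of $n$. Applying \eqref{miss} to the derivatives of order $k$ gives $\|u-U\|_k^2\ge c\,\eps^{2(s-k)}$. This completes the proof of \eqref{rateH}.

For $J$ we have to remove the pressure. Fix a nonzero $\chi\in C_c^\infty(Q_1)$, put $\chi_\eps=\eps^{-d}\chi(\cdot/\eps)$, and define
\[
\mathcal TF=\eps^2\chi_\eps*(-\Delta F+\nabla\,\nabla\cdot F).
\]
This is convolution with a matrix kernel supported in $Q_\eps$, whose $L^1$ norm does not depend on $\eps$. It annihilates gradients. Hence
\[
J(\overline U)\ge c\,\|\mathcal T\mathcal G[\overline U]\|_{0,Q_\rho}^2=c\,\|F-G\|^2_{0,Q_\rho},
\]
where $F=\mathcal T(\alpha U-\nu\Delta U)$ and $G=\mathcal T(\alpha u-\nu\Delta u)$. The field $F$ satisfies \eqref{pde}, and $G$ is supported in $Q_{2\eps}$. By \eqref{miss}, $\|F-G\|^2_{0,Q_\rho}\ge\frac12\|G\|_0^2$. Since $\nabla\cdot u=0$ and $\alpha\ge0$, Plancherel's theorem gives
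\begin{equation}\label{G}
\|G\|_0\ge\nu\eps^2\|\chi_\eps*\Delta^2u\|_{0,\R^d}.
\end{equation}
The right side equals $c_0\nu\eps^{s-2}\|\chi*\Delta^2v\|_{0,\R^d}$. This norm is positive, because $\hat\chi$ and $\hat v$ are nonzero entire functions. This proves \eqref{rateJ}.

\emph{Compactly supported flows.} Now fix $\eps$ so small that $\operatorname{supp}u+Q_{3\eps}\subset\Omega$, and define $G$ as above. Suppose that $J(U_j,P_j)\to0$ with $n$ fixed. The corresponding fields $F_j$ tend to $G$ in $L^2$ on a neighbourhood of $\operatorname{supp}G$. Along a subsequence the unit vectors in \eqref{pde} converge. So $\partial_{b_1}\cdots\partial_{b_n}G=0$ on $\R^d$ for some unit vectors $b_i$. The Fourier transform gives $G=0$, and \eqref{G} then gives $u=0$, a contradiction.
\end{proof}

By \eqref{rateH} with $s=1$ and $k=0$, the eddy $v(x/\eps)$ is approximated from $\D^n$ with relative $L^2$ error $O(1/(n\eps))$. Hence the threshold $\eps\asymp1/n$ in \eqref{miss} is sharp.

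\subsection{Convergence of the neural network to the general Stokes solution}

Theorem \ref{thm:J} describes the worst case. We now consider individual solutions. Let $\Omega\subset\R^2$ be a Lipschitz polygon, possibly with holes, and let $g=0$. For the weak solution $u$ of \eqref{stokes} put
\[
E_n(u)=\inf_{U\in\D^n}\|u-U\|_1 .
\]
At a corner of angle $\omega\in(\pi,2\pi)$ use polar coordinates with $|\theta|<\omega/2$. Let $\lambda_\omega\in(\frac12,1)$ be the least positive root of $\sin(\lambda\omega)+\lambda\sin\omega=0$. With $\lambda=\lambda_\omega$, the function
\[
\psi_\omega=r^{1+\lambda}\Big[\cos\tfrac{(1-\lambda)\omega}2\,\cos\big((1+\lambda)\theta\big)-\cos\tfrac{(1+\lambda)\omega}2\,\cos\big((1-\lambda)\theta\big)\Big]
\]
is nonzero and biharmonic, and it vanishes with its gradient on both sides of the corner.

We quote the classical corner expansion from \cite{KO}, \cite[Chapter 7]{Grisvard}, \cite{Dauge} and \cite[Section 5.1]{KMR}. The term $\alpha u$ is treated as part of the right-hand side.

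\begin{lemma}\label{lem:corner}
Let $f\in L^2(\Omega)^2$. Near a convex corner, $u\in H^2$. For a corner of angle $\omega>\pi$ there are $\eta>0$ and a bounded linear functional $a$ on $L^2(\Omega)^2$ such that $u-a(f)\nabla^\perp\psi_\omega\in H^{1+\lambda_\omega+\eta}$ near that corner.
\end{lemma}

The next lemma is a form of Oskolkov's lower bound for harmonic functions \cite{Osk}. We include a proof of the version that we need. Let $\mathbb D$ be the unit disc, with complex coordinate $\zeta$. Let $V_k$ be the space of polynomials in two real variables of degree at most $k$ that are orthogonal in $L^2(\mathbb D)$ to all polynomials of degree less than $k$. Let $\Pi_k$ be the orthogonal projection onto $V_k$.

\begin{lemma}\label{lem:disc}
There is an absolute constant $c>0$ with the following property. If $h\in L^2(\mathbb D)$ is real and harmonic, and $F$ is a sum of $n$ real continuous ridge functions, then
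\[
\|\Pi_k(h-F)\|_{0,\mathbb D}\ge c\,\|\Pi_kh\|_{0,\mathbb D}\qquad\text{for all }k>n^2 .
\]
\end{lemma}

\begin{proof}
The Zernike polynomials $Z_0=\zeta^k,Z_1,\dots,Z_k=\bar\zeta^k$ form an orthogonal basis of $V_k$, with $Z_l(e^{i\theta})=e^{i(k-2l)\theta}$ and $\|Z_l\|^2=\pi/(k+1)$. By Marr's formula \cite{Marr}, the integral of $q\in V_k$ over the chord $\{x\cdot\sigma=t\}$, $|\sigma|=1$, is $q(\sigma)$ times a function of $k$ and $t$ alone. So $q$ is orthogonal to $F$ if it vanishes at the directions $e^{i\theta_1},\dots,e^{i\theta_n}$ of the ridge functions.

We need a polynomial of the type used by Hal\'asz in the theory of power sums; see \cite{Turan}. By the Fej\'er--Riesz theorem there is a polynomial $H$ of degree at most $n$, without zeros in $\mathbb D$, such that
\[
|H(e^{i\theta})|^2=1-\Big|\frac1{n+1}\sum_{l=0}^ne^{il\theta}\Big|^2=\frac2{(n+1)^2}\sum_{j,l=0}^n\sin^2\frac{(j-l)\theta}2 .
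\]
Thus $H(1)=0$, and $|H|\le1$ on the circle. For $|\theta|\le2\pi/(n+1)$, the terms with $|j-l|\le(n+1)/2$ give $|H|^2\ge c(n\theta)^2$. For the other $\theta\in[-\pi,\pi]$ we have $1-|H|^2\le\pi^2/((n+1)\theta)^2\le\frac14$. Therefore
\[
\log|H(0)|=\frac1{2\pi}\int_{-\pi}^\pi\log|H(e^{i\theta})|\,d\theta\ge-\frac Cn .
\]

Write $\prod_{j=1}^n\big(H(e^{2i\theta_j}z)/H(0)\big)=\sum_{l\le n^2}c_lz^l$. This product is bounded by $e^C$ on the circle, so $\sum|c_l|^2\le e^{2C}$. Also $c_0=1$. The polynomial $q=\sum_{l\le n^2}c_lZ_l$ vanishes at every $e^{i\theta_j}$, and it does not involve $Z_k$. Since $\Pi_kh=b\zeta^k+\bar b\bar\zeta^k$ for some $b\in\C$, we obtain
\[
|(h-F,q)|=\frac{\pi|b|}{k+1},\qquad\|q\|^2\le\frac{\pi e^{2C}}{k+1},\qquad\|\Pi_kh\|^2=\frac{2\pi|b|^2}{k+1}.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{thm}\label{thm:polygon}
Let $f\in C^\infty(\overline\Omega)^2$ and $g=0$.
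\begin{itemize}
\item[(a)] If $\Omega$ is convex, then $E_n(u)=O(n^{-M})$ for every $M$.
\item[(b)] Otherwise, let $\lambda$ be the least $\lambda_\omega$ over the re-entrant corners. Then $E_n(u)=O(n^{-2\lambda})$. For every $f$ outside a fixed hyperplane of $C^\infty(\overline\Omega)^2$,
\[
E_n(u)\asymp n^{-2\lambda}.
\]
\end{itemize}
\end{thm}

The doubling of the exponent in the upper bound comes from the fine resolution of polynomials at the ends of an interval, as in the $p$-version of the finite element method \cite{BS}.

\begin{proof}
\emph{Step 1: dyadic decomposition.} Put $\mu=\frac12$ in case (a) and $\mu=\lambda$ in case (b). By Lemma \ref{lem:corner} and the embedding $H^\mu\subset L^{2/(1-\mu)}$, every corner $c$ satisfies $\|\nabla u\|_{0,\Omega\cap B_\delta(c)}\le C\delta^\mu$.

The field $\delta^{-\mu}u(c+\delta y)$ solves the Stokes equations with coefficient $\alpha\delta^2$ and force $\delta^{2-\mu}f(c+\delta y)$. On a fixed annular sector it vanishes on the straight sides and is bounded in $H^1$. The local regularity estimates in the interior and at a flat boundary \cite[Chapter IV]{Galdi} bound all its derivatives on a smaller annular sector. Hence $|\partial^\gamma u|\le C_\gamma r^{\mu-|\gamma|}$ near $c$, where $r=|x-c|$. Away from the corners $u$ is smooth.

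The zero extension of $u$ is divergence-free, so $u=\nabla^\perp\psi$. Apply a dyadic partition of unity to $\psi-\psi(c)$ near each corner. Extend each rescaled piece across the two sides by a fixed extension operator followed by a cutoff. This gives, in $H^2(\Omega)$,
\[
\psi=\psi_0+\sum_c\ \sum_{\delta=2^{-j}\delta_0,\ j\ge0}\psi_{c,\delta},\qquad
\psi_{c,\delta}(x)=\delta^{1+\mu}\Psi_{c,\delta}\Big(\frac{x-c}\delta\Big).
\]
Here $\delta_0$ is as small as we wish and $\psi_0\in C^\infty(\overline\Omega)$. The $\Psi_{c,\delta}$ are supported in the unit disc and uniformly bounded in each $C^k(\R^2)$. In particular, $\|\psi_{c,\delta}\|_2\le C\delta^\mu$.

\emph{Step 2: reduction to polynomials in one variable.} At each corner we shall choose Cartesian coordinates $(x_1,x_2)$ centred at $c$. Let $\mathcal P^c_m$ consist of the functions $\sum_{j\le m}x_1^jh_j(x_2)$ with $h_j\in C^\infty(\R)$. If $\tilde h_j^{(j)}=h_j$, then
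\[
x_1^jh_j(x_2)=\lim_{\tau\to0}\tau^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl\tilde h_j(x_2+l\tau x_1)
\]
locally with all derivatives. So each element of $\mathcal P_m^c$ is a limit of sums of $m+1$ ridge functions. If $\Omega$ has $N$ corners, Lemma \ref{lem:build}(b) gives
\begin{equation}\label{reduce}
E_{3N(m+1)}(u)\le C\operatorname{dist}_{H^2(\Omega)}\Big(\psi,\sum_c\mathcal P^c_m\Big).
\end{equation}
By \eqref{jackson}, $\psi_0$ contributes $O(m^{-M})$ for every $M$.

\emph{Step 3: an estimate on an interval.} Let $\pi_m$ be the $L^2$ projection onto the polynomials of degree at most $m$ on a fixed interval $[0,Z]$. Let $v\in C^\infty[0,Z]$ vanish for $z>C\delta$ and satisfy $|v^{(i)}|\le C_i\delta^{-i}$ for all $i$. We claim that, for every integer $M\ge1$,
\begin{equation}\label{legendre}
\|(v-\pi_mv)^{(i)}\|_{L^2(0,Z)}\le C\delta^{1/2-i}(m^2\delta)^{-M},\qquad i=0,1,2 .
\end{equation}
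The Legendre operator $\mathcal L=\frac d{dz}z(Z-z)\frac d{dz}$ is symmetric on $C^\infty[0,Z]$ and has the eigenvalues $-k(k+1)$. Since $z\le C\delta$ on the support of $v$, we have $\|\mathcal L^{M+i}v\|\le C\delta^{1/2-M-i}$. So $\|v-\pi_mv\|\le C\delta^{1/2}(m^2\delta)^{-M-i}$. A polynomial $w$ of degree $k$ satisfies Markov's inequality $\|w'\|\le Ck^2\|w\|$ in $L^2$. Apply it $i$ times to each block $\pi_{2^{j+1}m}v-\pi_{2^jm}v$ and sum over $j\ge0$. This proves \eqref{legendre}.

\emph{Step 4: proof of (a).} Let the positive $x_2$-axis bisect the interior angle. By convexity, $\Omega\subset\{|x_1|\le Ax_2\}$ for some $A\ge1$. So the strip $|x_2|\le\delta$, which contains the support of $\psi_{c,\delta}$, meets $\Omega$ only where $|x_1|\le A\delta$. Project $\psi_{c,\delta}$ in the variable $x_1$ onto the polynomials of degree at most $m$ on $[-A\delta,A\delta]$. The result lies in $\mathcal P^c_m$ and vanishes outside the strip. After rescaling, \eqref{legendre} applies at scale one, and the error in $H^2(\Omega)$ is at most $C\delta^\mu m^{-2M}$. Do this for $\delta\ge m^{-2M/\mu}$ and drop the other pieces. The total error is $O(m^{-2M})$, and \eqref{reduce} proves (a).

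\emph{Step 5: the upper bound in (b).} At each corner, let the negative $x_1$-axis bisect the exterior angle. The strip $|x_2|\le\delta$ may now re-enter $\Omega$, but it first crosses a gap. Precisely, there are $A\ge1$ and $\ell>0$ such that, for $\delta\le\delta_0$, we have $A\delta\le\ell$ and the rectangle $[-3\ell,-A\delta]\times[-\delta,\delta]$ misses $\Omega$. Put
\[
t=x_1+A\delta+\ell,\qquad z=t^2-\ell^2 .
\]
On the part of $\Omega$ in the strip we have $|t|\ge\ell$ and $z\in[0,Z]$, with $Z$ independent of $\delta$.

Let $v_0(z,x_2)$ be half the value of $\psi_{c,\delta}$ at $t=\sqrt{z+\ell^2}$, and let $v_1=v_0/\sqrt{z+\ell^2}$. Since $\psi_{c,\delta}=0$ for $t\le-\ell$,
\[
\psi_{c,\delta}=v_0(z,x_2)+t\,v_1(z,x_2)\qquad\text{for }|t|\ge\ell .
\]
Both $v_0$ and $v_1$ vanish unless $z\le C\delta$ and $|x_2|\le\delta$. Their derivatives of order $j$ are $O(\delta^{1+\mu-j})$.

Let $\pi_m$ act in $z$. The function $\pi_mv_0+t\,\pi_mv_1$ belongs to $\mathcal P^c_{2m+1}$ and vanishes outside the strip. The map $t\mapsto z$ is a diffeomorphism with uniform bounds on each of the two relevant intervals. Apply \eqref{legendre} with $M=1$ to $v_0$, $v_1$ and their $x_2$-derivatives, and integrate over $|x_2|\le\delta$. The error in $H^2(\Omega)$ is at most $C\delta^\mu(m^2\delta)^{-1}$. We use this for $\delta\ge m^{-2}$ and drop the other pieces. Since $0<\mu<1$, the total error is at most
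\[
C\sum_{\delta\ge m^{-2}}\delta^{\mu-1}m^{-2}+C\sum_{\delta<m^{-2}}\delta^\mu\le Cm^{-2\mu}.
\]
By \eqref{reduce}, $E_n(u)=O(n^{-2\lambda})$.

\emph{Step 6: the lower bound in (b).} Choose a corner with $\lambda_\omega=\lambda$, and let $a$ be its functional. Let $\chi$ be a radial cutoff with small support, equal to one near the corner. The field $\nabla^\perp(\chi\psi_\omega)$, with the associated singular pressure multiplied by $\chi$, solves \eqref{stokes} for some $f\in L^2$ with $a(f)=1$. By density, $a$ does not vanish identically on $C^\infty(\overline\Omega)^2$. Its kernel is the exceptional hyperplane. Assume $a(f)\ne0$.

A computation gives $\Delta\psi_\omega=c_\omega\operatorname{Re}(re^{i\theta})^{\lambda-1}$. Here $c_\omega\ne0$, since a nonzero harmonic function cannot vanish with its gradient on a segment. For small $\rho$, the disc of radius $\rho$ centred at the point $r=\rho$, $\theta=0$ lies in $\Omega$. Map it to $\mathbb D$ by $\zeta=1-re^{i\theta}/\rho$. By Lemma \ref{lem:corner}, the vorticity of $u$ there equals $h+v$, where
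\[
h=c'\operatorname{Re}(1-\zeta)^{\lambda-1},\qquad c'\ne0,\qquad v\in H^{\lambda+\eta}(\mathbb D).
\]
The Taylor coefficients of $(1-\zeta)^{\lambda-1}$ have the exact order $k^{-\lambda}$. Hence $\|\Pi_kh\|^2\asymp k^{-2\lambda-1}$.

By Theorem \ref{thm:shear}, the vorticity $F$ of any $U\in\D^n$ is a sum of $n$ ridge functions. Lemma \ref{lem:disc} and \eqref{jackson} give
\begin{align*}
C\|u-U\|_1&\ge\Big(\sum_{k>n^2}\|\Pi_k(h-F)\|^2\Big)^{1/2}-\Big(\sum_{k>n^2}\|\Pi_kv\|^2\Big)^{1/2}\\
&\ge c\,n^{-2\lambda}-C'n^{-2\lambda-2\eta}.
\end{align*}
This proves the bound for large $n$. It extends to all $n$ because $E_n(u)$ is nonincreasing.
\end{proof}

\section{Examples}

We now apply the results to the planar test problems of \cite{Li} and examine the hypotheses. The statements below are analytical; we report no training runs.

\subsection{The manufactured solution and the L-shaped domain}

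The two-dimensional exact velocity in \cite{Li} is $\nabla^\perp\psi$ with $\psi=\sin^2(\pi x_1)\sin^2(\pi x_2)$. This $\psi$ is a sum of functions of $x_1$, $x_2$, $x_1+x_2$ and $x_1-x_2$. The velocity is therefore a sum of four shear flows, and Lemma \ref{lem:build} gives $\inf J=0$ on $\D^{12}\times\mathfrak C^{12}$. At width 16 this test cannot reveal the obstruction.

On an L-shaped domain, $\omega=3\pi/2$ and $\lambda=0.544\ldots$. For generic smooth forcing, Theorem \ref{thm:polygon} gives $E_n(u)\asymp n^{-1.088\ldots}$, although the depth is unlimited. Without the exact constraint the best $H^1$ error has infimum zero at width five.

\subsection{The driven cavity flow}

Let $u$ be the planar driven cavity flow with $\alpha=0$ and $f=0$. Then $\inf_{U\in\D^n}\|u-U\|_0>0$ for every $n$. Otherwise we could pass to the limit in \eqref{pde} and obtain $q(\partial)u=0$, where $q$ is a product of $n$ nonzero real linear forms. Also $\Delta^2u=0$. The binary forms $q(\xi)$ and $(\xi_1^2+\xi_2^2)^2$ have no common complex zero except the origin. So the ideal that they generate contains all monomials of large degree. Then $u$ is a polynomial, which is incompatible with the jump of the boundary data at the ends of the lid.

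\subsection{Large penalties and other activations}

Fix architectures of width $n$ for $U$ and $P$, bound all parameters by a constant, and multiply the divergence term of $J$ by $\tau$. Comparison with the zero network shows that minimizers satisfy $\|\nabla\cdot U\|_0^2\le C/\tau$. By compactness, their velocities accumulate only at elements of $\D^n$ as $\tau\to\infty$. So our lower bounds apply to the limit of a large penalty. This is a form of locking.

Some condition like \eqref{act} is needed. The softplus, SiLU and GELU activations satisfy $\varphi(s)-\varphi(-s)=s$, so two units reproduce the identity exactly. The construction of Lemma \ref{lem:build}(a) then rewrites every shallow network exactly with width $4d+1$. Every finite sum of shear flows is a limit of divergence-free shallow networks. Hence, for these activations, the left side of \eqref{rateH} is zero once $n\ge4d+1$. Networks that are differentiated to produce the velocity \cite{Hendriks,RP} are not of the form \eqref{net}, and our lower bounds do not concern them.

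\section{Conclusions}

For the tanh, logistic and sine activations, an exactly divergence-free deep network is a constant plus a sum of shear flows, and the last hidden layer bounds their number. The width therefore fixes the size of the smallest eddy and the best attainable accuracy, and we have determined the order of both. Comparing \eqref{free} with Theorem \ref{thm:J} shows that zero divergence and arbitrarily small divergence are very different requirements. At fixed width, added depth can drive the objective function to zero for all smooth flows only if the networks are allowed to be slightly compressible. We have not quantified the transition between these two regimes. Explicit bounds in terms of the depth, the size of the weights and $\|\nabla\cdot U\|_0$ remain open.

\end{document}
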